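\documentclass[12pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{How well does iterated linearization compute\\ a transport barycenter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear optimal transport (LOT) and its partial version (LOPT) suggest a way to average $K$ measures: embed them at a reference, take the mean, use it as the next reference, and repeat. We study where this procedure ends, for equally weighted probability measures, when no mass is created or destroyed. Suppose the inputs have bounded densities that are positive on convex supports. Then, in every dimension and from every absolutely continuous reference, the limiting cost is at most $\min(2K-3,K+1)^2$ times the optimum. In dimension at least four the quadratic order is attained, and for even $K$ no factor below $(K-1)^2$ is valid. Two such inputs always yield their barycenter. In contrast, for all $K\ge3$ and $d\ge2$ we construct Gaussian mixtures for which the iteration misses the barycenter from \emph{every} reference with a positive, locally H\"older density on $\R^d$. The same happens for five strongly log-concave inputs in the plane. These examples disprove a conjecture of Zemel and Panaretos on the uniqueness of Karcher means.
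\end{abstract}

\section{Introduction}

Optimal transport (OT) gives a geometric notion of the average of several measures, their Wasserstein barycenter \cite{AC}. It also gives a linear representation of them. The LOT embedding \cite{Wang} records the displacement from a reference measure to each input, and Bai, Medri, D\'iaz Mart\'in, Khan and Kolouri \cite{Bai} extended it to optimal partial transport (OPT).

The two constructions depend on each other. A barycenter is the natural reference for the embedding, and the embedding is a natural tool for computing a barycenter. The last appendix of \cite{Bai} asks whether barycenters can be computed by repeatedly averaging embeddings. Its authors report that in experiments the process ends near the barycenter, and that the initial reference matters greatly.

When all mass is transported, this process is a standard algorithm. It is the support update of Cuturi and Doucet \cite{CD}, the fixed-point method of \'Alvarez-Esteban et al.\ \cite{ABCM}, and the Wasserstein gradient descent of Zemel and Panaretos \cite{ZP}. For inputs with bounded densities and an absolutely continuous start, its limit points are fixed points, called \emph{Karcher means}. A Karcher mean need not be optimal when the supports are disconnected \cite{ABCM}.

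For regular inputs the expectation has been different. Zemel and Panaretos \cite[Theorem 2]{ZP} proved that a Karcher mean is the barycenter if it and the inputs all have regular positive densities on a common convex domain. They conjectured that the hypotheses on the inputs alone make the Karcher mean unique. The algorithm would then converge to the barycenter. Convergence is known when the inputs and the reference are Gaussian, with linear rates for the method and its variants \cite{ABCM,CMRS,ACGS,Afham}. It is also known that starting from the best input gives a factor-two approximation \cite{vL}. For general regular inputs, we know of no result that decides convergence or bounds the approximation ratio from an arbitrary reference.

\textbf{Contributions:} We address both questions, for probability measures with equal weights.
\begin{itemize}
\item For bounded densities that are positive on convex supports, every absolutely continuous reference leads to within a factor $\min(2K-3,K+1)^2$ of the optimal cost (Theorem \ref{thm:upper}). The factor does not depend on the dimension or on the densities, and it equals one for $K=2$.
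\item In dimension $d\ge4$ the worst factor has order $K^2$, and it is $(1+o(1))K^2$ along even $K$. The bad examples form an open set, so they include large sampled point clouds (Theorem \ref{thm:lower}).
\item For three smooth positive inputs in the plane, or five strongly log-concave ones, the iteration can fail from every reference with a positive, locally H\"older density, whatever step sizes in $(0,1]$ are used (Theorem \ref{thm:never}). Such references include every nondegenerate Gaussian, each input, and every mixture of the inputs.
\end{itemize}
On compact domains the first two results apply to LOPT with a large penalty. We do not treat the regime in which mass is created or destroyed.

\textbf{Organization:} Section \ref{sec:back} defines the iteration and collects the known results that we use. Section \ref{sec:main} states the guarantee, introduces the traps behind the counterexamples, and states the negative results. Section \ref{sec:app} draws consequences. The proofs are in the appendix.

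\section{Background: Barycenters, LOT and LOPT}\label{sec:back}

\subsection{The Barycenter Problem}

All probability measures below belong to $\cP_2(\R^d)$, and $OT=W_2^2$ is the quadratic transport cost. For inputs $\mu^1,\dots,\mu^K$, $K\ge2$, put
\[
F(\rho):=\frac1K\sum_{k=1}^K OT(\rho,\mu^k),\qquad F^*:=\min_\rho F(\rho).
\]
A minimizer is a \textbf{barycenter}. We write $F_0$ and $F_0^*$ for the same objects with inputs $\nu^1,\dots,\nu^K$. The triangle inequality gives
\begin{equation}\label{eq:lip}
\big|\sqrt{F(\rho)}-\sqrt{F_0(\rho')}\big|\le W_2(\rho,\rho')+\max_kW_2(\mu^k,\nu^k).
\end{equation}
For a tuple $\mathbf y=(y^1,\dots,y^K)$, let $\bar y$ be its mean. Gluing transport plans shows that
\begin{equation}\label{eq:multi}
F^*=\min_\pi\int\frac1K\sum_k|y^k-\bar y|^2\,d\pi(\mathbf y),
\end{equation}
where $\pi$ ranges over the couplings of the inputs. Equivalently, an optimal $\pi$ maximizes $\int|\bar y|^2d\pi$. Under such a $\pi$, the law of $\bar y$ is a barycenter and the law of each $(\bar y,y^k)$ is an optimal plan.

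We use the basic theory of quadratic OT \cite{Villani}, and three further results.

\medskip\noindent
\textbf{(F1)} \cite[Propositions 3.5 and 3.8]{AC}. For absolutely continuous inputs the barycenter $\mu^*$ is unique. There are convex functions $\phi^k$, whose subdifferentials carry the optimal plans from $\mu^*$ to $\mu^k$, such that $\frac12|x|^2-\frac1K\sum_k\phi^k(x)$ is nonnegative on $\R^d$ and vanishes $\mu^*$-a.e.

\subsection{Iterated Linearization}

Given a reference $\rho_n$, choose an optimal plan $\gamma_n^k$ from $\rho_n$ to each $\mu^k$. The \textbf{LOT embedding} of $\mu^k$ is the conditional mean displacement $u_n^k(x):=\int(y-x)\,\gamma_n^k(dy\,|\,x)$. For discrete references this is the usual barycentric projection. The iteration is
\begin{equation}\label{eq:iter}
\rho_{n+1}:=(\mathrm{id}+t_n\bar u_n)_\#\rho_n,\qquad \bar u_n:=\frac1K\sum_ku_n^k,\qquad 0<t_n\le1 .
\end{equation}
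A \emph{run} is a sequence obtained from any choice of plans and steps. Averaging the embeddings corresponds to unit steps, $t_n=1$. Pushing the plans forward by the same map gives
\begin{equation}\label{eq:descent}
F(\rho_{n+1})\le F(\rho_n)-t_n(2-t_n)\|\bar u_n\|_{L^2(\rho_n)}^2 ,
\end{equation}
so the cost never increases. A \textbf{Karcher mean} is an absolutely continuous reference at which $\bar u=0$.

\medskip\noindent
\textbf{(F2)} \cite{ABCM,ZP}. If the inputs have bounded densities, $\rho_0$ is absolutely continuous and $t_n=1$, then $(\rho_n)$ is relatively compact for $W_2$ and its limit points are Karcher means.

\medskip\noindent
\textbf{(F3)} (Caffarelli's regularity theory, in the form of \cite{CF}.) The optimal map between two positive $C^{0,\beta}_{\rm loc}$ densities on $\R^d$, $0<\beta<1$, is a $C^{1,\beta}_{\rm loc}$ diffeomorphism of $\R^d$.

\subsection{LOPT with a Large Penalty}

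The cost $OPT_\lambda$ of \cite{Bai} allows plans whose marginals are dominated by the two measures, and charges $\lambda$ per unit of unused mass on each side. The LOPT embedding records a displacement together with the transported and created masses.

\begin{lemma}\label{lem:lopt}
Let $\Omega$ be compact and convex, let $\lambda>\diam(\Omega)^2$, and let the inputs and $\rho_0$ be probability measures on $\Omega$. Then repeated averaging of LOPT embeddings is \eqref{eq:iter} with unit steps. The minimizers of $\sum_kOPT_\lambda(\cdot,\mu^k)$ among all finite positive measures on $\Omega$ are the barycenters.
\end{lemma}

\section{Limits of the Iteration}\label{sec:main}

\subsection{A Dimension-Free Guarantee}

\begin{theorem}\label{thm:upper}
Suppose that each $\mu^k$ has a density that is positive a.e.\ on an open convex set $\Omega^k\subset\R^d$ and zero outside it. Then every Karcher mean $\rho$ satisfies
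\begin{equation}\label{eq:upper}
F(\rho)\le\min(2K-3,\,K+1)^2\,F^* .
\end{equation}
If the densities are bounded, the same bound holds for $\lim_nF(\rho_n)$ along the unit-step run from any absolutely continuous $\rho_0$. For $K=2$ that run converges in $W_2$ to the barycenter.
\end{theorem}

The proof shows that at a Karcher mean each input is optimally coupled to the mean of the \emph{other} inputs. This is the necessary condition for optimality studied in \cite{RU}. It gives a quadratic gain in the transport inequality, of the kind used for Lipschitz optimal maps in \cite{Gigli}.

Without the assumption on the supports there is no bound, even for $K=2$. Take $\mu^1$ uniform on two small equal discs centered at $\pm(a,1)$, and $\mu^2$ uniform on their translates centered at $\pm(a,-1)$. For small enough radii, the discs at $\pm(a,0)$ carry a Karcher mean of cost $1$, while $F^*\le a^2$.

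\subsection{Traps}

By Theorem \ref{thm:upper}, that example is destroyed by adding any positive background density to the inputs. A counterexample with positive densities therefore needs a mechanism that withstands the background for infinitely many steps. We obtain one from monotonicity: the surrounding mass can determine the transport maps on a region where the reference has little or no mass.

\begin{definition}
A pair $(x,y)$ is \textbf{compatible} with a plan $\gamma$ if
\[
(y-y')\cdot(x-x')\ge0\qquad\text{for all }(x',y')\in\supp\gamma .
\]
Let $\gamma$ have compact support, and let $Q$ be a compact subset of the interior of the convex hull of the support of its first marginal. We say that $\gamma$ \textbf{pins} a continuous map $T:Q\to\R^d$ if every compatible pair with $x\in Q$ has $y=T(x)$.
\end{definition}

A plan with a larger compact support pins the same map. Pinning also passes, approximately, to nearby plans.

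\begin{lemma}\label{lem:pin}
If $\gamma$ pins $T$ on $Q$ and $\gamma_n\to\gamma$ weakly, then $|y-T(x)|\to0$ uniformly over the pairs $(x,y)$ that are compatible with $\gamma_n$ and have $x\in Q$.
\end{lemma}

\begin{definition}
A \textbf{model} consists of compactly supported probability measures $\nu,\nu^1,\dots,\nu^K$ such that each optimal plan $\gamma^k$ from $\nu$ to $\nu^k$ is unique. A closed ball $B$ is a \textbf{trap} if each $\gamma^k$ pins a map $T^k$ on $B$, and $\frac1K\sum_kT^k$ sends $B$ into its interior.
\end{definition}

\begin{proposition}\label{pro:persist}
Let $B_1,\dots,B_N$ be traps of a model. Suppose that $\nu$ is the only minimizer of $F_0(\rho)$ under the constraints $\rho(B_i)\ge\nu(B_i)$, $1\le i\le N$. For every $\eta>0$ there is $\delta>0$ with the following property. If
\begin{equation}\label{eq:adm}
\max_kW_2(\mu^k,\nu^k)<\delta,\quad F(\rho_0)<F_0(\nu)+\delta,\quad \rho_0(B_i)>\nu(B_i)-\delta\ \ \text{for all }i,
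\end{equation}
then along every run each $\rho_n(B_i)$ is nondecreasing, and $F(\rho_n)>F_0(\nu)-\eta$ for all $n$.
\end{proposition}

Chizat and Bach \cite{CB} use the confinement of mass in a well of the first variation to prove global convergence of certain gradient flows. Here confinement prevents convergence, and the main task is to produce suitable wells from a barycenter problem.

\subsection{Traps in the Discrete Setting}

Let $\mathbf y_1,\dots,\mathbf y_N$ be $K$-tuples of points, with means $x_i$. Write $z_i^k:=\frac1{K-1}\sum_{l\ne k}y_i^l$, and consider the condition
\begin{equation}\label{eq:loo}
z_i^k\cdot y_i^k>z_i^k\cdot y_j^k\qquad\text{for all $k$ and all $j\ne i$}.
\end{equation}
With two spare dimensions, an arbitrarily small amount of extra mass places every $x_i$ in a trap.

\begin{proposition}\label{pro:build}
Let $K\ge3$ and $d\ge2$. Suppose that the points $y_i^k$ lie in $\R^{d-2}\times\{0\}$ and satisfy \eqref{eq:loo}. There are a finite set $\cS$ of $K$-tuples in $\R^d$ and disjoint closed balls $B_i$ centered at $x_i$, containing no mean of a tuple in $\cS$, with the following properties. For $m\in[0,1)$ let
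\[
\pi_m:=m\,\mathrm{Unif}\{\mathbf y_1,\dots,\mathbf y_N\}+(1-m)\,\mathrm{Unif}(\cS),
\]
let $\nu^k$ be its marginals, and let $\nu$ be the law of the mean. Then:
\begin{enumerate}
\item[(a)] These measures form a model, and $\gamma^k$ is the law of $(\bar y,y^k)$ under $\pi_m$. It pins the constant $y_i^k$ on $B_i$, so each $B_i$ is a trap.
\item[(b)] The measure $\nu$ is the only minimizer of $F_0(\rho)$ under the constraints $\rho(B_i)\ge\nu(B_i)$.
\item[(c)] For $m=0$, the only optimal coupling in \eqref{eq:multi} is $\pi_0$, and there is $c>0$ such that $F_0(\rho)\ge F_0^*+c\rho(B_1)$ for all $\rho$.
\end{enumerate}
\end{proposition}

\subsection{Sharpness of the Guarantee}

Put $R_K:=(K-1)^2$ for even $K$, and $R_K:=(K-1)^2/4$ for odd $K$.

\begin{theorem}\label{thm:lower}
Let $K\ge3$. There is a nonempty $W_2$-open set of data $(\mu^1,\dots,\mu^K,\rho_0)$ on which every run satisfies
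\[
F(\rho_n)>R\,F^*\qquad\text{for all }n,
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge2$, for some $R>1$;
\item[(b)] $d\ge4$, for any prescribed $R<R_K$.
\end{enumerate}
The open set contains data in which all $K+1$ measures are supported on a common closed ball and have smooth, strictly positive densities there.
\end{theorem}

Thus, for even $K$ and $d\ge4$, the best factor in \eqref{eq:upper} lies between $(K-1)^2$ and $(K+1)^2$.

\subsection{Failure from Every Positive Reference}

In Theorem \ref{thm:lower} the reference is chosen together with the inputs. In the next result the inputs are fixed first.

\begin{theorem}\label{thm:never}
There are inputs of each of the following kinds:
\begin{enumerate}
\item[(a)] for any $K\ge3$ and $d\ge2$, finite mixtures of nondegenerate Gaussians on $\R^d$;
\item[(b)] for $K=5$ and $d=2$, smooth densities $e^{-V^k}$ with $\alpha I\le D^2V^k\le\alpha^{-1}I$ on $\R^2$, for some $\alpha>0$;
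\end{enumerate}
whose barycenter $\mu^*$ gives no mass to some ball, and for which the following holds. From every $\rho_0$ with a positive $C^{0,\beta}_{\rm loc}$ density on $\R^d$, $0<\beta<1$, every run satisfies
\[
\lim_nF(\rho_n)>F^*\qquad\text{and}\qquad\inf_nW_2(\rho_n,\mu^*)>0 .
\]
\end{theorem}

In these examples the barycenter leaves a trap empty. Every iterate has a positive density, so it puts some mass in the trap. Once the cost is close to optimal, that mass can no longer leave.

\section{Applications}\label{sec:app}

\textbf{LOPT barycenters of point clouds:}
Fix $\lambda>0$ and take smooth data on a ball from Theorem \ref{thm:lower}. Dilation preserves cost ratios, so we may assume that the squared diameter is less than $\lambda$. Replace the inputs and the reference by empirical probability measures. These converge almost surely in $W_2$, so they lie in the open set of the theorem for all large enough sample sizes. By Lemma \ref{lem:lopt}, the LOPT iteration then stays above $R$ times the optimal OPT barycenter cost forever. Adding sample points or reference points does not remove the gap.

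\textbf{Uniqueness of Karcher means:}
Theorem \ref{thm:upper} proves the conjecture of \cite{ZP} for two inputs. For all $K\ge3$ and $d\ge2$ the conjecture is false. By (F2), Theorem \ref{thm:lower}(a) gives a nonoptimal Karcher mean on a bounded convex domain, and Theorem \ref{thm:never} gives one on $\R^d$. The inputs of Theorem \ref{thm:never} have infinitely many. Indeed, we may start from smooth positive references whose costs are arbitrarily close to $F^*$, and each yields a Karcher mean with cost in $(F^*,F(\rho_0)]$.

\textbf{Gradient domination and supports:}
Convergence rates in the Gaussian setting rest on Polyak--{\L}ojasiewicz inequalities \cite{CMRS,ACGS}. For the strongly log-concave inputs of Theorem \ref{thm:never}(b), the preceding paragraph rules out any inequality $F(\rho)-F^*\le C\|\bar u\|_{L^2(\rho)}^{p}$ with $p>0$, even among absolutely continuous $\rho$ of nearly optimal cost. Santambrogio and Wang \cite{SW} showed that displacement interpolation can destroy convexity of the support. Our example shows that a barycenter of strongly log-concave measures with full support can vanish on an open set.

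\section{Summary}

For bounded densities that are positive on convex supports, iterated linearization from an absolutely continuous reference approximates the barycenter cost within a factor of order $K^2$. In dimension at least four this order is optimal. Convergence to the barycenter is guaranteed for two such inputs, and for three it can fail from every smooth positive reference. We have not determined the exact worst factor, its order in dimensions two and three, or the behavior of the iteration when mass is created and destroyed.

\newpage
\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Notation}

For random vectors, $\langle X,Y\rangle:=\mathbb E[X\cdot Y]$ and $\|X\|^2:=\langle X,X\rangle$. Superscripts $k,l$ index the inputs.

We use the following form of weak duality twice. Let $\nu$ have compact support, and let $\phi^k$ be convex Lipschitz functions that are differentiable on $\supp\nu$. Put
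\[
\nu^k:=(\nabla\phi^k)_\#\nu,\qquad h(x):=\tfrac12|x|^2-\frac1K\sum_k\phi^k(x).
\]
Integrating $x\cdot y\le\phi^k(x)+(\phi^k)^*(y)$ against optimal plans gives
\begin{equation}\label{eq:dual}
F_0(\rho)-F_0(\nu)\ge2\int h\,d(\rho-\nu).
\end{equation}
Equality forces every optimal plan from $\rho$ to $\nu^k$ to be carried by $\partial\phi^k$. Taking $\rho=\nu$ shows that $(\nu,\nu^1,\dots,\nu^K)$ is a model.

\section{Proof of Lemma \ref{lem:lopt}}

Write $D=\diam\Omega$. An optimal partial plan cannot leave mass unused on both sides, because transporting it costs less than $2\lambda$ per unit. Between probability measures it is therefore an optimal full plan. The mass components of the LOPT embedding are then the whole reference and zero, and the displacement is $u_n^k$. By convexity the iterates stay in $\Omega$.

Now let $\rho$ have mass $s>0$. An optimal partial plan from $\rho$ to $\mu^k$ has mass $\min(1,s)$. Divide it by $\max(1,s)$ and complete it to a coupling of $\rho/s$ and $\mu^k$. The added mass is at most $|s-1|$, so
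\[
OPT_\lambda(\rho,\mu^k)\ge OT(\rho/s,\mu^k)+(\lambda-D^2)|s-1| .
\]
The zero measure costs $\lambda>D^2$ per input. Hence every minimizer has mass one. Barycenters are supported in $\Omega$, by projection onto $\Omega$, so the two problems have the same minimizers. \qed

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Strong convexity of the potentials}

Let $\nabla\phi^k$ be the optimal map from the Karcher mean $\rho$ to $\mu^k$, and let $\psi^k=(\phi^k)^*$. The identity $\sum_k\nabla\phi^k(x)=Kx$ holds on a set of full $\rho$-measure. Since $\rho$ is absolutely continuous, $\rho$-a.e.\ point is a Lebesgue density point of this set at which all the $\phi^k$ are twice differentiable in Alexandrov's sense. At such a point $\sum_kD^2\phi^k=KI$, and hence $D^2\phi^k\le KI$.

Since $\mu^k$ is absolutely continuous, $\psi^k$ is twice differentiable at $y=\nabla\phi^k(x)$ for $\rho$-a.e.\ $x$. The two subdifferentials are inverse to each other, so $D^2\psi^k(y)D^2\phi^k(x)=I$. Thus $D^2\psi^k\ge I/K$ holds $\mu^k$-a.e., that is, Lebesgue-a.e.\ on $\Omega^k$.

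The convex function $\psi^k$ is finite on $\Omega^k$, and the singular part of its distributional Hessian is nonnegative. Because $\Omega^k$ is convex, it follows that
\begin{equation}\label{eq:strong}
\psi^k(y)-\frac{|y|^2}{2K}\quad\text{is convex on }\Omega^k .
\end{equation}

\subsection{Comparison with an optimal coupling}

Let $X\sim\rho$ and $Y^k=\nabla\phi^k(X)$, so that $X$ is the mean of the $Y^k$. Let $(\widetilde Y^k)_k$ be an optimal coupling in \eqref{eq:multi}, with mean $\widetilde X$. Put
\[
U^k=Y^k-X,\qquad V^k=\widetilde Y^k-\widetilde X,
\]
\[
a^2=F(\rho)=\frac1K\sum_k\|U^k\|^2,\qquad b^2=F^*=\frac1K\sum_k\|V^k\|^2 .
\]
We may assume $a>0$. Choose $l$ with $\|U^l\|+\|V^l\|\le a+b$, and glue the two tuples so that $Y^l=\widetilde Y^l$. Set
\[
D^k=\widetilde Y^k-Y^k,\qquad D=\frac1K\sum_kD^k=\widetilde X-X,\qquad q=\frac1K\sum_k\|D^k\|^2 .
\]
Then $D=U^l-V^l$, so $\|D\|\le a+b$.

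By \eqref{eq:strong}, $X-Y^k/K$ is the gradient of a convex function evaluated at $Y^k$. This pair is therefore optimally coupled, and $\langle X-Y^k/K,D^k\rangle\le0$. Also $2\langle Y^k,D^k\rangle=-\|D^k\|^2$, because $Y^k$ and $\widetilde Y^k$ have the same law. Together these give $2\langle X,D^k\rangle\le-\|D^k\|^2/K$. Averaging over $k$,
\begin{equation}\label{eq:key}
a^2-b^2=\|\widetilde X\|^2-\|X\|^2=2\langle X,D\rangle+\|D\|^2\le\|D\|^2-\frac qK .
\end{equation}

We bound $q$ from below in two ways. Since $D^l=0$, the Cauchy--Schwarz inequality gives $q\ge\frac K{K-1}\|D\|^2$. Then \eqref{eq:key} yields $a^2-b^2\le\frac{K-2}{K-1}(a+b)^2$, which is $a\le(2K-3)b$.

Next, $D^k-D=V^k-U^k$, so
\[
q=\|D\|^2+\frac1K\sum_k\|V^k-U^k\|^2\ge\|D\|^2+(a-b)^2 .
\]
Now \eqref{eq:key} gives $a^2-b^2\le(1-\frac1K)(a+b)^2-\frac1K(a-b)^2$, which rearranges to $a^2+b^2\le Kb(a+b)$. Hence $a^2-b^2\le Kb(a+b)$, and $a\le(K+1)b$.

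This proves \eqref{eq:upper}. The bound for runs follows from (F2) and \eqref{eq:descent}. For $K=2$ every limit point is the unique barycenter, so the whole run converges to it. \qed

\section{Proofs of Lemma \ref{lem:pin} and Proposition \ref{pro:persist}}

\begin{proof}[Proof of Lemma \ref{lem:pin}]
Suppose not. Along a subsequence there are pairs $(x_n,y_n)$ compatible with $\gamma_n$ such that $x_n\in Q$, $x_n\to x$, and $|y_n-T(x_n)|$ is bounded away from zero. Every point of $\supp\gamma$ is a limit of points of $\supp\gamma_n$.

If $(y_n)$ is unbounded, we may assume $|y_n|\to\infty$ and $y_n/|y_n|\to e$. Dividing the compatibility inequalities by $|y_n|$ gives $e\cdot(x-x')\ge0$ for all $(x',y')\in\supp\gamma$. This is impossible, since $x$ is interior to the convex hull of these points $x'$. So we may assume $y_n\to y$. Then $(x,y)$ is compatible with $\gamma$ and $y\ne T(x)$, a contradiction.
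\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:persist}]
Call the data $(\mu^1,\dots,\mu^K,\rho)$ \emph{$\delta$-admissible} if \eqref{eq:adm} holds with $\rho_0=\rho$. Consider any sequence of admissible data with $\delta\to0$. The references have bounded second moments, so they are tight. By \eqref{eq:lip} and lower semicontinuity, any weak limit $\rho$ satisfies $F_0(\rho)\le F_0(\nu)$. It also satisfies $\rho(B_i)\ge\nu(B_i)$, since the balls are closed. Hence $\rho=\nu$.

It follows that the lower limit of the costs along the sequence is at least $F_0(\nu)$. Moreover, any optimal plans from the references to the $k$th inputs converge weakly to $\gamma^k$. Indeed, their limit points are cyclically monotone couplings of $\nu$ and $\nu^k$, and are therefore optimal.

Every pair in the support of an optimal plan is compatible with that plan. The image of $B_i$ under $\frac1K\sum_kT^k$ has positive distance from the complement of $B_i$. By Lemma \ref{lem:pin}, we conclude that for all sufficiently small $\delta$, all $\delta$-admissible data satisfy $F(\rho)>F_0(\nu)-\eta$ and
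\[
x+\bar u(x)\in B_i\qquad\text{for $\rho$-a.e. }x\in B_i ,
\]
whichever optimal plans are chosen. By convexity $x+t\bar u(x)\in B_i$ for $0<t\le1$. So one step does not decrease the mass of any $B_i$. By \eqref{eq:descent} it does not increase $F$. The new data are again $\delta$-admissible, and induction finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{pro:build}}

\subsection{A planar configuration}

In the plane $\{0\}\times\R^2$, let $e_k$ be the unit vector at angle $\pi k/K$, $1\le k\le K$. On this plane $\sum_ke_ke_k^T=\frac K2I$. Hence, for $s\in\R^K$,
\begin{equation}\label{eq:frame}
\Big|\sum_ls^le_l\Big|^2\le\frac K2\sum_l(s^l)^2 ,
\end{equation}
with equality exactly when $s=(e_l\cdot\xi)_l$ for some $\xi$ in the plane.

For each of the $2K$ labels $\tau=(k,\pm)$ put $\xi_\tau=\pm r_\tau e_k^\perp$. Here the numbers $r_\tau>0$ are chosen linearly independent over the field of real algebraic numbers. Let $s_\tau^l=e_l\cdot\xi_\tau$. This is an algebraic multiple of $r_\tau$, and it vanishes only for $l=k$. Let $\Sigma^l$ be the set of all values $s_\tau^l$. It contains $0$, and each of its nonzero elements determines $\tau$.

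\emph{On $\prod_l\Sigma^l$, equality holds in \eqref{eq:frame} only at $0$ and at the vectors $s_\tau$.} To see this, let $s=(e_l\cdot\xi)_l$ belong to the product, with $s^j=s^j_\tau\ne0$ for some $j$ and $\tau=(k,\pm)$. Then $j\ne k$. Since $K\ge3$, we can pick $l\notin\{j,k\}$. The vector $e_j$ is a combination of $e_k$ and $e_l$ with algebraic coefficients, and $s^j$ is the same combination of $s^k$ and $s^l$. No element of $\Sigma^k$ involves $r_\tau$, so $s^l$ must involve it. Thus $s^l=s^l_\tau$, and the coordinates $j$ and $l$ determine $\xi=\xi_\tau$.

For $\kappa>0$ define
\[
q(s)=\frac K2s^2+\kappa\Big(\mathbf 1_{\{s=0\}}-\frac1K\Big),\qquad
\Delta_0(s^1,\dots,s^K)=\sum_lq(s^l)-\Big|\sum_ls^le_l\Big|^2 .
\]
Each $s_\tau$ has exactly one zero coordinate, so $\Delta_0(s_\tau)=0$. Also $\Delta_0(0)=\kappa(K-1)>0$. Fix $\kappa$ so small that $\Delta_0>0$ at all the remaining points of $\prod_l\Sigma^l$.

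\subsection{Attaching the given tuples}

Let $\mathcal V$ consist of the $2d$ signed coordinate vectors of $\R^d$, multiplied by a small positive number. By \eqref{eq:loo} we can choose this number so that, for all $v\in\mathcal V$, the function $j\mapsto(z_i^k+v)\cdot y_j^k$ is maximized only at $j=i$. In particular, the elements of
\[
Z^k=\{z_i^k+v:\ 1\le i\le N,\ v\in\mathcal V\}
\]
are distinct.

For a large number $M$, let $A^l$ consist of the following points, and define $g^l$ on them as shown.
\begin{itemize}
\item The points $y_i^l$, which we say \emph{lie over} $0\in\Sigma^l$:
\[
g^l(y_i^l)=M^2q(0)+|y_i^l|^2 .
\]
\item The points $a=Ms_\tau^le_l+z$, where $\tau=(k,\pm)$, $k\ne l$ and $z\in Z^k$. These lie over $s_\tau^l$:
\[
g^l(a)=M^2q(s_\tau^l)+MK\,\xi_\tau\cdot z+(K-1)|z|^2+2\max_jz\cdot y_j^k .
\]
\end{itemize}
For large $M$ all these points are distinct. For $\mathbf a\in\prod_lA^l$ put
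\[
\Delta(\mathbf a)=\sum_lg^l(a^l)-\Big|\sum_la^l\Big|^2 .
\]
If $\mathbf a$ lies over $s$, then $\Delta(\mathbf a)=M^2\Delta_0(s)+O(M)$. Fix $M$ so large that this is positive whenever $s$ is not one of the $s_\tau$. In particular $\Delta(\mathbf y_i)>0$.

Suppose instead that $\mathbf a$ lies over $s_\tau$, with $\tau=(k,\pm)$. Write $a^k=y_i^k$ and $a^l=Ms_\tau^le_l+w^l$ for $l\ne k$. Using $\sum_ls_\tau^le_l=\frac K2\xi_\tau$ and $\xi_\tau\cdot y_i^k=0$, we obtain
\[
\Delta(\mathbf a)=\Big[(K-1)\sum_{l\ne k}|w^l|^2-\Big|\sum_{l\ne k}w^l\Big|^2\Big]
+2\sum_{l\ne k}\Big[\max_jw^l\cdot y_j^k-w^l\cdot y_i^k\Big].
\]
Every bracket is nonnegative. They all vanish exactly when the $w^l$ are equal to a common point $z_i^k+v$.

Thus $\Delta\ge0$. Let $\cS$ be its zero set, whose tuples are indexed by $(\tau,i,v)$. We record two properties.
\begin{enumerate}
\item[(i)] Each tuple in $\cS$ has an entry that occurs, in that position, in no other tuple of $\cS$ and in no $\mathbf y_j$. Any entry with $l\ne k$ will do.
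\item[(ii)] Let $P_i^k$ be the convex hull of the means of the tuples in $\cS$ whose $k$th entry is $y_i^k$. Then $x_i$ is interior to $P_i^k$. Indeed, those means are
\[
x_i+\frac M2\xi_{(k,\pm)}+\frac{K-1}Kv,\qquad v\in\mathcal V,
\]
and $0$ lies between $\xi_{(k,+)}$ and $\xi_{(k,-)}$.
\end{enumerate}

\subsection{The potentials}

Define $\phi^k(x)=\max_{a\in A^k}\big[a\cdot x-g^k(a)/(2K)\big]$. The function $h$ in \eqref{eq:dual} is then
\begin{equation}\label{eq:h}
h(x)=\min_{\mathbf a}\Big[\frac12|x-\bar a|^2+\frac{\Delta(\mathbf a)}{2K^2}\Big].
\end{equation}
A tuple attains this minimum exactly when each entry $a^k$ attains the maximum defining $\phi^k(x)$.

It follows that $h\ge0$, and that its zeros are the means of the tuples in $\cS$. At such a mean $\bar a$, each maximum has the unique maximizer $a^k$. Otherwise, changing a single entry would give a minimizer in \eqref{eq:h} with a different mean, and hence with a positive value. Thus $\phi^k$ is differentiable at $\bar a$, with gradient $a^k$.

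The set on which $y_i^k$ is a maximizer is convex, so it contains $P_i^k$. By (ii), near $x_i$ we therefore have
\[
\nabla\phi^k=y_i^k,\qquad h(x)=\tfrac12|x-x_i|^2+h_i,\qquad h_i:=\frac{\Delta(\mathbf y_i)}{2K^2}>0 .
\]
For fixed $k$ the points $y_i^k$ are distinct, by \eqref{eq:loo}, so the $x_i$ are distinct. Choose disjoint closed balls $B_i$ centered at $x_i$ and contained in the interiors of all the $P_i^k$. They contain no zero of $h$.

We have $\nu^k=(\nabla\phi^k)_\#\nu$, so we obtain a model with the stated plans. If $x\in B_i$ and $(x,y)$ is compatible with $\gamma^k$, then $(y-y_i^k)\cdot(x-x')\ge0$ for all $x'\in P_i^k$. Since $x$ is interior to $P_i^k$, this forces $y=y_i^k$. This proves (a).

Suppose that $\rho(B_i)\ge\nu(B_i)=m/N$ for all $i$. Then
\[
\int h\,d\rho\ge\frac mN\sum_ih_i=\int h\,d\nu ,
\]
and \eqref{eq:dual} gives $F_0(\rho)\ge F_0(\nu)$. In the case of equality, $\rho$ puts mass exactly $m/N$ at each $x_i$ and the rest on the zeros of $h$. Equality in \eqref{eq:dual} also gives $(\nabla\phi^k)_\#\rho=\nu^k$. By (i), this determines the mass of each zero, so $\rho=\nu$. This proves (b).

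For $m=0$, the inequality in (c) follows from \eqref{eq:dual} with $c=2h_1$. Among couplings of the $\nu^k$, the cost in \eqref{eq:multi} is a constant plus $K^{-2}\int\Delta\,d\pi$. Optimal couplings are therefore carried by $\cS$, and by (i) the only one is $\pi_0$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\textbf{Part (a).} Apply Proposition \ref{pro:build} with $N=1$, $\mathbf y_1=0$ and $m=0$. Condition \eqref{eq:loo} is vacuous. Take $\delta$ from Proposition \ref{pro:persist} with $\eta=1$. Fix $\varepsilon>0$ so small that $\rho=(1-\varepsilon)\nu+\varepsilon\delta_0$ has $F_0(\rho)<F_0^*+\delta$.

All data close enough to $(\nu^1,\dots,\nu^K,\rho)$ satisfy \eqref{eq:adm} and $\rho_0(B_1)>\varepsilon/2$. Hence $\rho_n(B_1)>\varepsilon/2$ for all $n$, and Proposition \ref{pro:build}(c) gives $F_0(\rho_n)\ge F_0^*+c\varepsilon/2$. By \eqref{eq:lip}, on a smaller neighborhood we have $F(\rho_n)>RF^*$ with a fixed $R>1$.

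\medskip\noindent
\textbf{Part (b).} Identify the first two coordinates of $\R^d$ with $\mathbb C$. Fix
\[
0<\theta<\theta_K:=\frac{K-1}{2\lceil K/2\rceil},
\]
and for $j\in\mathbb Z/N\mathbb Z$ set
\[
y_j^k=\exp\Big(\frac{\mathrm i\pi}N\big(2j+(-1)^k\theta\big)\Big).
\]
For each $k$ these points form a regular $N$-gon. Among the other entries of $\mathbf y_j$, at most $\lceil K/2\rceil$ are rotated from $y_j^k$ through the angle $2\pi\theta/N$, and the rest equal $y_j^k$. As $N\to\infty$, the angle between $z_j^k$ and $y_j^k$ is therefore at most $(1+o(1))\frac\theta{\theta_K}\frac\pi N$. For large $N$ this is less than $\pi/N$, which gives \eqref{eq:loo}.

The integrand of \eqref{eq:multi} equals $c_K\sin^2(\pi\theta/N)$ at each $\mathbf y_j$, where $c_K=4\lceil K/2\rceil\lfloor K/2\rfloor/K^2$. Form new tuples by taking the even entries from $\mathbf y_j$ and the odd entries from $\mathbf y_{j+1}$. This preserves the marginals and changes the integrand to $c_K\sin^2(\pi(1-\theta)/N)$.

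Now apply Proposition \ref{pro:build}. By its part (a), $F_0(\nu)$ is the cost of $\pi_m$. The new tuples give an upper bound for $F_0^*$. Since $\cS$ does not depend on $m$,
\[
\liminf_{m\to1}\frac{F_0(\nu)}{F_0^*}\ge\frac{\sin^2(\pi\theta/N)}{\sin^2(\pi(1-\theta)/N)} .
\]
As $N\to\infty$ and then $\theta\to\theta_K$, the right side tends to $\theta_K^2/(1-\theta_K)^2=R_K$. So we can fix $\theta,N,m$ and $\eta>0$ with $F_0(\nu)-2\eta>RF_0^*$.

Since $\nu(\partial B_i)=0$, all data close enough to $(\nu^1,\dots,\nu^K,\nu)$ satisfy \eqref{eq:adm}. They also satisfy $RF^*<RF_0^*+\eta$. Proposition \ref{pro:persist} gives $F(\rho_n)>F_0(\nu)-\eta>RF^*$.

\medskip
In both parts the open set contains finitely supported data. Mollify them slightly, and mix in a small multiple of the uniform measure on a large ball. This gives the last assertion. \qed

\section{Proof of Theorem \ref{thm:never}}

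\subsection{An empty trap prevents convergence}

\begin{lemma}\label{lem:empty}
Let $B$ be a trap of a model in which $\nu$ is the only barycenter and $\nu(B)=0$. Let the inputs have smooth positive densities on $\R^d$ and be sufficiently close in $W_2$ to the $\nu^k$. If their barycenter satisfies $\mu^*(B)=0$, then they have the property in Theorem \ref{thm:never}.
\end{lemma}

\begin{proof}
Suppose that $\rho_n$ has a positive $C^{0,\beta}_{\rm loc}$ density. By (F3), its convex potentials $\phi^k$ toward the inputs are $C^{2,\beta}_{\rm loc}$ with positive definite Hessians. They are superlinear, since their gradients are onto. The function $(1-t_n)|x|^2/2+\frac{t_n}K\sum_k\phi^k$ has the same properties, so its gradient is a $C^{1,\beta}_{\rm loc}$ diffeomorphism of $\R^d$. Hence $\rho_{n+1}$ also has a positive $C^{0,\beta}_{\rm loc}$ density. By induction, $\rho_n(B)>0$ for all $n$.

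Take $\delta$ from Proposition \ref{pro:persist} with $\eta=1$. Let the inputs be so close that $\max_kW_2(\mu^k,\nu^k)<\delta$ and $F^*<F_0^*+\delta$. Suppose that $F(\rho_n)\to F^*$. Then \eqref{eq:adm} holds at some time $n_0$, and
\[
\rho_n(B)\ge\rho_{n_0}(B)>0\qquad(n\ge n_0).
\]
But tightness, lower semicontinuity and uniqueness of the barycenter give $\rho_n\to\mu^*$ weakly. As $B$ is closed, $\mu^*(B)>0$, a contradiction. Thus the nonincreasing sequence $F(\rho_n)$ has a limit greater than $F^*$. By \eqref{eq:lip}, $W_2(\rho_n,\mu^*)$ is bounded away from zero.
\end{proof}

\subsection{Gaussian mixtures}

Use Proposition \ref{pro:build} with $N=1$, $\mathbf y_1=0$ and $m=0$, and write $B=B_1$. Each $\nu^k$ has an atom at the origin. For small $\varepsilon>0$ put
\[
\widetilde\nu^k=\frac{\nu^k-\varepsilon\delta_0}{1-\varepsilon},\qquad
\mu_\sigma^k=\widetilde\nu^k*\mathcal N(0,\sigma^2I).
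\]
All couplings of the $\widetilde\nu^k$ live on one finite set. As $\varepsilon\to0$, the optimal ones converge to $\pi_0$, by Proposition \ref{pro:build}(c). Fix $\varepsilon$ so small that every optimal coupling of the $\widetilde\nu^k$ charges every tuple of $\cS$, and that the $\mu_\sigma^k$ are close enough for Lemma \ref{lem:empty} for all small $\sigma$. It remains to show that their barycenter $\mu_\sigma^*$ gives no mass to $B$ when $\sigma$ is small.

Suppose that $\mu_\sigma^*(B)>0$ along a sequence $\sigma\to0$. Let $\pi^\sigma$ be an optimal coupling of the $\mu^k_\sigma$, and let $\zeta^\sigma$ be its conditional law given $\bar y\in B$. Along a subsequence, $\pi^\sigma$ converges in $W_2$ to an optimal coupling $\widetilde\pi$ of the $\widetilde\nu^k$.

The support of $\widetilde\pi$ contains $\cS$, so the law of $(\bar y,y^k)$ under $\widetilde\pi$ pins the constant $0$ on $B$. Under $\pi^\sigma$ this law is an optimal plan. Lemma \ref{lem:pin} shows that the supports of $\zeta^\sigma$ shrink to the zero tuple $\mathbf 0$.

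The measure $(1-\varepsilon)\pi^\sigma+\varepsilon\zeta^\sigma$ is dominated by a multiple of $\pi^\sigma$. It is therefore optimal for its own marginals, since an improvement of it would also improve $\pi^\sigma$. By \eqref{eq:lip}, optimality passes to its $W_2$ limit
\[
(1-\varepsilon)\widetilde\pi+\varepsilon\delta_{\mathbf 0}.
\]
This limit has marginals $\nu^k$ and charges $\mathbf 0\notin\cS$, contradicting Proposition \ref{pro:build}(c). Part (a) follows from Lemma \ref{lem:empty}.

\subsection{A model with log-concave inputs}

For part (b), index the five inputs by $j\in\{-2,\dots,2\}$. Write $x=(x_1,x_2)$, and put
\[
v_j=(1,j),\qquad s_j=v_j\cdot x,\qquad c_0=3,\qquad c_{\pm1}=c_{\pm2}=\tfrac12 .
\]
Then $\frac15\sum_jc_js_j^2=|x|^2$. Consider the polynomial
\[
H(x)=(1-x_2^2)^2(1+9x_1^2+3x_2^2).
\]
It is nonnegative, and it vanishes exactly on the lines $x_2=\pm1$. Near the origin $H=1+9x_1^2+x_2^2+O(|x|^4)$, so it has a nondegenerate local minimum there, with value $1$.

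There are polynomials $p_j$ of one variable such that $H=\frac15\sum_jp_j(s_j)$. For the homogeneous parts of degree at most four, this follows from the Vandermonde determinant. The remaining part is
\[
9x_1^2x_2^4+3x_2^6=\tfrac1{40}\big(s_{-2}^6-4s_{-1}^6+6s_0^6-4s_1^6+s_2^6\big).
\]

Let $\nu$ be the law of $(W+U_1+U_2,\,E)$, where the four variables are independent, $W$ has density proportional to $(36-w^2)_+$, $U_r$ is uniform on $[-r,r]$, and $E$ is a uniform sign. Its support is $[-9,9]\times\{\pm1\}$, on which $|s_j|\le11$.

For small $\varepsilon>0$, let $\Phi_j$ be the $C^1$ function that equals $\frac12c_js^2-\varepsilon p_j(s)$ on $[-12,12]$ and is affine on each side of this interval. It is convex, and strictly convex on the interval. Put
\[
\phi^j(x)=\Phi_j(s_j),\qquad T^j(x)=\nabla\phi^j(x)=\Phi_j'(s_j)v_j,\qquad\nu^j=T^j_\#\nu .
\]
This is a model. We verify three properties, each for all sufficiently small $\varepsilon$.

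\medskip\noindent
\emph{The only barycenter is $\nu$.} The function in \eqref{eq:dual} is
\[
h=\frac15\sum_j\Big(\tfrac12c_js_j^2-\Phi_j(s_j)\Big).
\]
It equals $\varepsilon H$ wherever all $|s_j|\le12$, so it vanishes on $\supp\nu$. The $\Phi_j$ grow at most linearly, uniformly in $\varepsilon$. Hence $h>0$ for $|x|\ge r$, where $r\ge12$ is independent of $\varepsilon$. For small $\varepsilon$, the polynomial $\frac12c_js^2-\varepsilon p_j(s)$ is convex on $[-3r,3r]$, and so it dominates $\Phi_j$ there. Thus $h\ge\varepsilon H$ for $|x|\le r$. We conclude that $h\ge0$, with all its zeros on the two lines.

By \eqref{eq:dual}, $\nu$ is a barycenter. Any barycenter $\rho$ lives on the two lines and satisfies $T^j_\#\rho=\nu^j$. By strict convexity on $[-12,12]$, each $s_j$ has the same law under $\rho$ as under $\nu$. Let $\rho_\pm$ be the restrictions of $\rho$ to the two lines, regarded as measures on $\R$. The laws of $s_0$ and $s_1$ determine
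\[
\widehat\rho_+(\omega)+\widehat\rho_-(\omega)\qquad\text{and}\qquad
e^{\mathrm i\omega}\widehat\rho_+(\omega)+e^{-\mathrm i\omega}\widehat\rho_-(\omega).
\]
These determine the Fourier transforms $\widehat\rho_\pm$ outside $\pi\mathbb Z$, and then everywhere by continuity. So $\rho=\nu$.

\medskip\noindent
\emph{There is a trap at the origin.} We claim that $\gamma^j$ pins $T^j$ on $Q=[-0.9,0.9]^2$. Let $x\in Q$, let $s=v_j\cdot x$, and let $(x,y)$ be compatible with $\gamma^j$. The line through $x$ perpendicular to $v_j$ meets the interiors of both segments of $\supp\nu$, on opposite sides of $x$. Both intersection points are sent to $T^j(x)$. Their two compatibility inequalities give $y=T^j(x)+bv_j$ for some real $b$. Testing against nearby points of $\supp\nu$ gives
\[
\big(\Phi_j'(s)+b-\Phi_j'(s')\big)(s-s')\ge0\qquad\text{for all $s'$ near }s .
\]
Letting $s'\to s$ from each side gives $b=0$, which proves the claim.

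On $Q$ we have $\frac15\sum_jT^j=\mathrm{id}-\varepsilon\nabla H$. Let $B\subset Q$ be a closed disc centered at $0$ on which $D^2H$ is positive definite. For small $\varepsilon$ this map is a strict contraction on $B$ that fixes $0$. So $B$ is a trap, and $\nu(B)=0$.

\medskip\noindent
\emph{Each $\nu^j$ is strongly log-concave on the line $\R v_j$.} The variable $U_r\pm rE$ is uniform on $[-2r,2r]$. Hence, under $\nu$, each $s_j$ is the sum of $W$ and two independent centered uniform variables whose half-widths total at most $5$. Its density $f=e^{-V}$ is even and $C^2$. On $(-1,1)$ it is a strictly concave quadratic, so $V''>0$ there.

The variable $W$ is a coordinate of a uniform point in a planar convex body. Therefore $s_j$ is a linear functional of a uniform point in a convex body in $\R^4$. By Brunn's concavity theorem, $f^{1/3}$ is concave on its support, which means $V''\ge(V')^2/3$. In particular $V$ is convex, and $|V'(s)|\ge V'(\frac12)>0$ for $|s|\ge\frac12$. Combining these facts,
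\[
V''\ge c\,(1+|V'|)
\]
in the interior of the support, for some $c>0$ independent of $\varepsilon$.

Let $S$ be the inverse of $\Phi_j'$ on $[-12,12]$. The negative log-density of $\Phi_j'(s_j)$ is $V\circ S-\log S'$. Its second derivative is
\[
(V''\circ S)(S')^2+(V'\circ S)S''-(\log S')'' .
\]
Here $S'=c_j^{-1}+O(\varepsilon)$, while $S''$ and $S'''$ are $O(\varepsilon)$, uniformly. The expression is therefore bounded below by a positive constant for small $\varepsilon$.

\subsection{Smoothing the model}

Fix such an $\varepsilon$ and put $\mu_\sigma^j=\nu^j*\mathcal N(0,\sigma^2I)$. In orthonormal coordinates adapted to $v_j$, this is a product of a Gaussian and a Gaussian convolution of a strongly log-concave law. Convolution preserves strong log-concavity \cite{SaW}, so the negative log-density has Hessian bounded below by a positive multiple of $I$. The Hessian is at most $\sigma^{-2}I$, because it equals $\sigma^{-2}I$ minus $\sigma^{-4}$ times a conditional covariance matrix. These inputs are thus of the kind required in (b).

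It remains to show that their barycenter $\mu_\sigma^*$ gives no mass to $B$ for small $\sigma$. Since $\nu$ is the only barycenter of the model, $\mu_\sigma^*\to\nu$ weakly as $\sigma\to0$. The optimal plans from $\mu_\sigma^*$ to $\mu_\sigma^j$ then converge weakly to $\gamma^j$.

Take the potentials $\phi_\sigma^j$ from (F1), and let $h_\sigma=\frac12|x|^2-\frac15\sum_j\phi_\sigma^j\ge0$. This inequality shows that the potentials are finite everywhere. Every pair in the graph of $\partial\phi_\sigma^j$ is compatible with the corresponding optimal plan. By Lemma \ref{lem:pin}, all subgradients of $\phi_\sigma^j$ converge to $T^j$, uniformly on $Q$. Integrating along segments from $x'=(0,0.9)$ gives
\[
h_\sigma(x)\ge h_\sigma(x)-h_\sigma(x')=\varepsilon\big(H(x)-H(x')\big)+o(1),
\]
uniformly for $x\in B$. We have $H\ge1$ on $B$ and $H(x')<1/2$. Hence $h_\sigma>0$ on $B$ for small $\sigma$. Since $h_\sigma$ vanishes $\mu_\sigma^*$-a.e., it follows that $\mu_\sigma^*(B)=0$. Lemma \ref{lem:empty} proves part (b). \qed

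\end{document}
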